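\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend,boxed,noline]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwProg{Pro}{Procedure}{}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Once}{\textsc{SparsifyOnce}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hlift}{hlift}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Construction of Sparsifiers\\ for Directed Eulerian Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eulerian sparsifiers are the directed counterpart of spectral sparsifiers and a basic tool for solving directed Laplacian systems. Sachdeva, Thudi and Zhao [ICALP~'24] proved that for an $n$-vertex Eulerian graph with polynomially bounded integer weights, an $\eps$-Eulerian sparsifier with $O(n\eps^{-2}\log^2 n\,(\log\log n)^2+n\eps^{-4/3}\log^{8/3}n)$ edges can be computed in polynomial time. Their proof and its later improvements combine a graph decomposition with a theorem on random matrices.

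We give a short, self-contained proof that needs neither. For the same class of graphs:
\begin{enumerate}
\item A deterministic polynomial-time local search on a log-determinant finds a sparsifier with $O(n\eps^{-2}\log^2 n)$ edges. The analysis uses one ball-growing argument and a dimension count.
\item Replacing one lemma in the analysis improves the bound to $O(n\eps^{-2}\log n)$.
\end{enumerate}
Sparsifiers of these sizes were already known, and smaller ones are known to exist. Our contribution is the proof.
\end{abstract}

\section{Introduction}

A spectral sparsifier replaces a graph by a reweighted subgraph with few edges and nearly the same Laplacian~\cite{ST04}. For undirected graphs on $n$ vertices, $O(n\eps^{-2})$ edges suffice for relative error $\eps$. Batson, Spielman and Srivastava~\cite{BSS12} proved this by an elementary potential argument.

Cohen et al.~\cite{CKPPRSV17} extended the notion to directed Eulerian graphs, in which the weighted in-degree and out-degree agree at every vertex. We call an Eulerian reweighted subgraph $\vec H$ of such a graph $\vec G$ an \emph{$\eps$-Eulerian sparsifier} if
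\begin{equation}\label{eq:def}
\bigl\|L_G^{+/2}(L_{\vec G}-L_{\vec H})L_G^{+/2}\bigr\|\le\eps,
\end{equation}
where $L_G$ is the Laplacian of the underlying undirected graph. There are two new obstacles: the degrees must stay exactly balanced, and the Laplacian of a directed edge is neither symmetric nor positive semidefinite.

Chu et al.~\cite{CGPSSW18} achieved $O(n\eps^{-2}\log^4n)$ edges. The main theorem of Sachdeva, Thudi and Zhao~\cite[Theorem~1.2]{STZ24} lowers this to
\begin{equation}\label{eq:stz}
O\bigl(n\eps^{-2}\log^2 n\,(\log\log n)^2+n\eps^{-4/3}\log^{8/3}n\bigr)
\end{equation}
edges, in polynomial time, for polynomially bounded integer weights. Better bounds followed~\cite{JSSTZ25,Ana26}, and sparsifiers of the optimal size $O(n\eps^{-2})$ are now known to exist~\cite{PSZZ26}. Each of these proofs decomposes the graph, bounds a matrix variance on the pieces, and then applies a concentration or small-ball theorem for random matrices. This suggests a question.
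\begin{quote}
Does the bound \eqref{eq:stz} have a proof as direct as that of the undirected theorem?
\end{quote}
We show that it does.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given $\eps\in(0,1)$ and a directed Eulerian graph on $n$ vertices with positive integer weights of total $W$, returns an $\eps$-Eulerian sparsifier with $O(n\eps^{-2}\log^2 n+n\log W)$ edges.
\end{theorem}

In the setting of~\cite{STZ24} we have $W=n^{O(1)}$, so this is $O(n\eps^{-2}\log^2n)$ edges, which is within the first term of \eqref{eq:stz}. The proof consists of Fact~\ref{fact:adm} and four short lemmas, and it relies on no earlier result about sparsification, discrepancy or random matrices. Exchanging the first lemma for a slightly longer one saves a logarithm.

\begin{theorem}\label{thm:log}
Under the assumptions of Theorem~\ref{thm:main}, the same algorithm with one parameter changed returns an $\eps$-Eulerian sparsifier with $O(n\eps^{-2}\log n+n\log W)$ edges.
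\end{theorem}

We do not reach the optimal size. We also make no claim beyond polynomial running time, so the separate $m^{1+\delta}$-time construction in~\cite{STZ24} is outside the scope of this paper.

\subsection{Related works}

\paragraph{Sparsification.}
The proof of \eqref{eq:stz} splits the graph into short cycles and colours them using a lemma of Bansal, Jiang and Meka~\cite{BJM23}, which rests on concentration inequalities from free probability. Partially coloured cycles are then tracked by a second procedure.

Jambulapati, Sachdeva, Sidford, Tian and Zhao~\cite{JSSTZ25} replace the cycles by pieces of small effective resistance diameter. With~\cite{BJM23} they obtain $O(n\eps^{-2}\log n+n\eps^{-4/3}\log^{5/3}n)$ edges; see~\cite{WLZ26} for derandomization. Anand~\cite{Ana26} combines their decomposition with the small-ball theorem of Akbas and Sra~\cite{AS26}. He obtains a size bound of the same form as Theorem~\ref{thm:log}, for the stronger notion of singular-value approximation.

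Peng, Sachdeva, Zhang and Zhao~\cite{PSZZ26} construct nested effective resistance partitions. Together with~\cite{AS26}, these give the optimal size. Together with sampling, electrical routing and matrix concentration, they give $O(n\eps^{-2}\log n)$ edges in nearly-linear time when the weight ratio is polynomially bounded.

From~\cite{JSSTZ25} we take the idea of working with all circulations on a low-diameter set of edges of similar weight, where the error can be recentred at one vertex.

\paragraph{Discrepancy theory.}
Reis and Rothvoss~\cite{RR20} introduced sparsification by repeated partial colouring, and our outer loop is theirs. The closest work in method is by Lau, Wang and Zhou~\cite{LWZ25}, building on Pesenti and Vladu~\cite{PV23}. They find a partial colouring by a deterministic walk along directions in which a potential has small second derivative, and they find such directions by a trace bound. We follow this plan. For directed graphs they run the walk on an expander decomposition and obtain $O(n\eps^{-2}\log^5n)$ edges for singular-value approximation, which does not imply \eqref{eq:stz}.

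The moving barrier comes from~\cite{BSS12}. Determinant potentials have been used for related problems in~\cite{JMS24,RR26,BK26}, and ball growing goes back to Awerbuch~\cite{Awe85}.

\subsection{Technical overview}

It suffices to delete a quarter of the $m$ current edges with error $\theta=O(\sqrt{n/m}\,\log n)$. Suppose for now that all weights are $1$. We move a circulation $z$ inside the cube $[-1,1]^m$ until half of its coordinates are $\pm1$, and then add or subtract it. Let $A(z)$ be the symmetrized error matrix divided by $\theta$. The walk increases
\[
\ln\det Z+\tfrac nm\|z\|^2,\qquad\text{where } Z=tI-A(z).
\]
Raising the barrier $t$ when necessary keeps $\Tr Z^{-1}=O(n)$.

To second order, a step along a unit circulation $y$ gains $n/m$ in the quadratic term and loses $O(\|Z^{-1/2}A(y)Z^{-1/2}\|_F^2)$ in the logarithm. This loss is of order
\[
\theta^{-2}\Bigl\|\sum_{e=(u,v)}y_e(f_u-f_v)g_u^\top\Bigr\|_F^2,
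\]
where $f$ and $g$ are two Euclidean embeddings of the vertices determined by $Z$. The bound on $\Tr Z^{-1}$ says that most edges have squared length $O(n/m)$ in both embeddings. These short edges contain a dense ball of radius $O(\log n)$ hops. Since $y$ is a circulation, we may measure $g_u$ from the centre of the ball. A dimension count then gives a $y$ with loss $O(\theta^{-2}(n/m)^2\log^2n)$, which is less than the gain.

The simplification comes from choosing the ball \emph{after} seeing $Z$, in the geometry that $Z$ defines. The earlier proofs of \eqref{eq:stz} fix a decomposition in advance, so they need a variance bound in operator norm and a theorem that exploits it. Here one ball and a bound in Frobenius norm are enough. The ball appears only in the analysis, and the algorithm finds $y$ by linear algebra.

\section{Preliminaries}

\paragraph{General notation.}
We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. The standard basis vector of a vertex $u$ is $\one_u$.

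\paragraph{Linear algebra.}
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. For a positive semidefinite $L$, the square root of its pseudoinverse $L^+$ is $L^{+/2}$. The symmetric matrix
\[
\hlift(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}
\]
has trace $0$ and largest eigenvalue $\|M\|$.

\paragraph{Graphs and Laplacians.}
Fix the input $\vec G=(V,E,w^0)$, with $n=|V|\ge2$, weights $w^0_e\ge1$, and total weight $W$. Parallel edges are allowed. Loops do not affect the Laplacians, and we discard them. In every sum over edges, $e=(u,v)$ is directed from $u$ to $v$, and $b_e=\one_u-\one_v$.

A vector $x\in\R^E$ is a \emph{circulation} if $\sum_ex_eb_e=0$. The Eulerian reweighted subgraphs of $\vec G$ are thus the nonnegative circulations. Put
\[
\vec L(x)=\sum_ex_e\,b_e\one_u^\top,\qquad
L=L_G=\frac12\sum_ew^0_e\,b_eb_e^\top,\qquad
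M(x)=L^{+/2}\vec L(x)L^{+/2}.
\]
The directed Laplacian of the graph with weights $w$ is $\vec L(w)$, so \eqref{eq:def} reads $\|M(w-w^0)\|\le\eps$. Call a nonnegative circulation $w$ \emph{admissible} if $\|M(w-w^0)\|\le1$.

\begin{fact}\label{fact:adm}
If $w$ is admissible and $s_e=w_e+1$, then $\sum_{e\in E}s_eb_eb_e^\top\preceq6L$, and $1\le s_e\le3W$ for all $e$.
\end{fact}

\begin{proof}
We have $b_e\one_u^\top+\one_ub_e^\top=b_eb_e^\top+\one_u\one_u^\top-\one_v\one_v^\top$. Hence $\vec L(x)+\vec L(x)^\top=\sum_ex_eb_eb_e^\top$ for every circulation $x$. Applying this to $w^0$ and $w$ gives
\[
L^{+/2}\Bigl(\sum_ew_eb_eb_e^\top\Bigr)L^{+/2}=M(w)+M(w)^\top\preceq 2I+2\|M(w-w^0)\|\,I\preceq4I.
\]
Every $b_e$ lies in the image of $L$, so $\sum_ew_eb_eb_e^\top\preceq4L$. Also $\sum_eb_eb_e^\top\preceq2L$, because $w^0_e\ge1$. Adding these proves the first claim. Taking traces gives $2\sum_es_e\le6W$.
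\end{proof}

Working with $s_e$ in place of $w_e$ means that the very small weights created by the algorithm need no special treatment.

\section{Circulations via ball growing}

Set $\ell=\lceil\log(2n)\rceil$. We first find a dense set of vertices that is small in a given embedding.

\begin{lemma}\label{lem:ball}
Let $D\subseteq E$ have at least $8n$ edges, and let $\delta>0$. Let $(g_u)_{u\in V}$ be Euclidean vectors with $\|g_u-g_v\|\le\delta$ for all $(u,v)\in D$. Then there are a vertex $c$ and a nonempty set $S\subseteq V$ such that $S$ spans at least $2|S|$ edges of $D$, and $\|g_u-g_c\|\le\ell\delta$ for all $u\in S$.
\end{lemma}

\begin{proof}
Ignore directions, and repeatedly delete a vertex that meets at most $7$ remaining edges of $D$. This removes at most $7n$ edges, so a nonempty graph of minimum degree at least $8$ survives. In this graph fix a vertex $c$, and let $B_r$ be the set of vertices within $r$ hops of $c$.

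Take the least $r\ge0$ with $|B_{r+1}|\le2|B_r|$. Then $2^r\le|B_r|\le n$, so $r+1\le\ell$. At least $4|B_r|\ge2|B_{r+1}|$ edges meet $B_r$, and all of them lie inside $B_{r+1}$. Take $S=B_{r+1}$. The distance bound follows from the triangle inequality.
\end{proof}

Such a set carries so many circulations that one of them has small error.

\begin{lemma}\label{lem:circ}
In the setting of Lemma~\ref{lem:ball}, let $(f_u)_{u\in V}$ also satisfy $\|f_u-f_v\|\le\delta$ for all $(u,v)\in D$. Then there is a nonzero circulation $y$ supported on $D$ with
\[
\Bigl\|\sum_ey_e(f_u-f_v)g_u^\top\Bigr\|_F^2\le2\ell^2\delta^4\|y\|^2.
\]
\end{lemma}

\begin{proof}
Take $c$ and $S$ from Lemma~\ref{lem:ball}, and let $D'$ be the set of edges of $D$ spanned by $S$. On $\R^{D'}$ consider the positive semidefinite quadratic form
\[
Q(y)=\Bigl\|\sum_{e\in D'}y_e(f_u-f_v)(g_u-g_c)^\top\Bigr\|_F^2.
\]
Its trace is $\sum_{e\in D'}\|f_u-f_v\|^2\|g_u-g_c\|^2\le|D'|\ell^2\delta^4$. The circulations on $D'$ form a subspace of dimension at least $|D'|-|S|\ge|D'|/2$. The values of $Q$ on an orthonormal basis of this subspace sum to at most the trace, so some basis vector $y$ has $Q(y)\le2\ell^2\delta^4$. Finally, $\sum_ey_e(f_u-f_v)=0$ because $y$ is a circulation, so $g_c$ cancels from $Q(y)$.
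\end{proof}

\section{Sparsification via a determinant potential}

Let $k=\lceil\log(6W)\rceil$. We describe one round, which starts from an admissible $w$ with $m=|\supp w|\ge32kn$. For this round define
\[
s_e=w_e+1,\qquad
\langle x,y\rangle_s=\sum_e\frac{x_ey_e}{s_e^2},\qquad
\theta=800\,\ell\sqrt{\frac nm},\qquad
A(x)=\frac{\hlift(M(x))}{\theta},
\]
and let $\|\cdot\|_s$ be the norm of this inner product. The round is given in Algorithm~\ref{alg:once}.

\begin{algorithm}[ht]
\caption{Delete a quarter of the edges}\label{alg:once}
\Pro{\Once$(w)$}{
Set $z\gets0$ and $t\gets1$. Throughout, $Z=tI-A(z)$ and $F=\{e:|z_e|<w_e\}$.\;
\While{$|F|\ge m/2$}{
\eIf{$\Tr Z^{-1}>4n$}{
(\emph{Shift.}) Set $t\gets t+\frac1{4n}$.\;
}{
Find a circulation $y$ supported on $F$ that satisfies \eqref{eq:dir} and $\|y\|_s=1$.\;
Choose its sign so that $\frac{2n}m\langle z,y\rangle_s\ge\Tr(Z^{-1}A(y))$.\;
(\emph{Move.}) Set $z\gets z+\alpha y$, with the largest $\alpha\in[0,1]$ that keeps $|z_e|\le w_e$ for all $e$.\;
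}
}
\Return{whichever of $w+z$ and $w-z$ has smaller support.}\;
}
\end{algorithm}

We first show that the required direction always exists.

\begin{lemma}\label{lem:dir}
Let $Z$ be a positive definite $2n\times2n$ matrix with $\Tr Z^{-1}\le4n$, and let $F\subseteq E$ have at least $m/2$ edges. Then there is a nonzero circulation $y$ supported on $F$ with
\begin{equation}\label{eq:dir}
\bigl\|Z^{-1/2}A(y)Z^{-1/2}\bigr\|_F^2\le\frac n{2m}\|y\|_s^2.
\end{equation}
\end{lemma}

\begin{proof}
Split $Z^{-1/2}=[R_1\ R_2]$ into two blocks of $n$ columns. Put $f_u=R_1L^{+/2}\one_u$ and $g_u=R_2L^{+/2}\one_u$. Then
\[
Z^{-1/2}A(y)Z^{-1/2}=\frac{X+X^\top}{\theta},\qquad\text{where } X=R_1M(y)R_2^\top=\sum_ey_e(f_u-f_v)g_u^\top.
\]
Let $d_e=\|f_u-f_v\|^2+\|g_u-g_v\|^2$. By Fact~\ref{fact:adm},
\[
\sum_es_ed_e\le6\bigl(\|R_1\|_F^2+\|R_2\|_F^2\bigr)=6\Tr Z^{-1}\le24n.
\]
So at most $m/4$ edges have $s_ed_e>96n/m$, and at least $m/4\ge8kn$ edges of $F$ do not. Since $1\le s_e\le3W$, the values $s_e$ fall into at most $k$ dyadic ranges $[\sigma,2\sigma)$. Hence there are a number $\sigma$ and a set $D\subseteq F$ of at least $8n$ edges on which
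\[
\sigma\le s_e<2\sigma\qquad\text{and}\qquad d_e\le\delta^2:=\frac{96n}{m\sigma}.
\]
Take $y$ from Lemma~\ref{lem:circ}. As $\|y\|^2\le4\sigma^2\|y\|_s^2$, the left side of \eqref{eq:dir} is at most
\[
\frac4{\theta^2}\|X\|_F^2\le\frac4{\theta^2}\cdot2\ell^2\delta^4\cdot4\sigma^2\|y\|_s^2
=\Bigl(\frac{768}{800}\Bigr)^2\frac n{2m}\|y\|_s^2.\qedhere
\]
\end{proof}

A single potential now bounds both the error and the number of steps.

\begin{lemma}\label{lem:once}
If $w$ is admissible and $m=|\supp w|\ge32kn$, then \Once$(w)$ stops within $4m$ iterations. It returns a nonnegative circulation $w'$ with $|\supp w'|\le3m/4$ and
\[
\|M(w'-w)\|\le2000\,\ell\sqrt{n/m}.
\]
\end{lemma}

\begin{proof}
We show that $Z$ stays positive definite, and we track
\[
\Phi=\ln\det Z+\frac nm\|z\|_s^2.
\]
Initially $Z=I$ and $\Phi=0$. While $Z\succ0$, we have $\ln\det Z\le\Tr(Z-I)=2n(t-1)$. Also $\|z\|_s^2\le m$, since $|z_e|\le w_e$. Therefore
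\begin{equation}\label{eq:upper}
\Phi\le2n(t-1)+n.
\end{equation}

A shift keeps $Z\succ0$ and multiplies $\det Z$ by
\[
\det\Bigl(I+\frac{Z^{-1}}{4n}\Bigr)\ge1+\frac{\Tr Z^{-1}}{4n}>2.
\]
So it raises $\Phi$ by more than $\ln2>2/3$.

For a move, Lemma~\ref{lem:dir} supplies $y$. Let $Y=Z^{-1/2}A(y)Z^{-1/2}$, so that $\|Y\|^2\le\|Y\|_F^2\le\frac n{2m}\le\frac14$. The move replaces $Z$ by $Z^{1/2}(I-\alpha Y)Z^{1/2}\succ0$. Apply the inequality $\ln(1-\xi)\ge-\xi-\xi^2$, valid for $|\xi|\le1/2$, to the eigenvalues of $\alpha Y$. It shows that $\Phi$ rises by at least
\[
\alpha\Bigl(\frac{2n}m\langle z,y\rangle_s-\Tr Y\Bigr)+\alpha^2\Bigl(\frac nm-\|Y\|_F^2\Bigr)\ge\alpha^2\frac n{2m}.
\]
Here the first bracket is nonnegative by the choice of sign.

Suppose that so far there have been $T$ shifts and $N$ moves with $\alpha=1$. Then $t-1=T/(4n)$, and \eqref{eq:upper} gives
\begin{equation}\label{eq:count}
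\frac23T+\frac n{2m}N\le\frac12T+n.
\end{equation}
Hence $T\le6n$, $N\le2m$ and $t\le5/2$. A move with $\alpha<1$ removes an edge from $F$, and no edge returns to $F$, so there are at most $m$ such moves. The number of iterations is thus at most $6n+3m\le4m$.

At the end $A(z)\prec tI$, so $\|M(z)\|\le\frac52\theta=2000\,\ell\sqrt{n/m}$. Both $w+z$ and $w-z$ are nonnegative circulations supported within $\supp w$. More than $m/2$ edges of $\supp w$ have $z_e=\pm w_e$, so one of the two vanishes on at least $m/4$ of them.
\end{proof}

It remains to repeat the round until few edges are left.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m^*=\max\{32kn,\ (16000\,\ell/\eps)^2n\}$. Start from $w=w^0$, and replace $w$ by \Once$(w)$ while $|\supp w|>m^*$.

Suppose that the first $i$ calls have admissible inputs, with support sizes $m_1,\dots,m_i$. By Lemma~\ref{lem:once}, $m_j\ge(4/3)^{i-j}m^*$. So after these calls,
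\[
\|M(w-w^0)\|\le2000\,\ell\sqrt{\frac n{m^*}}\,\sum_{j\ge0}\Bigl(\frac34\Bigr)^{j/2}\le16000\,\ell\sqrt{\frac n{m^*}}\le\eps.
\]
In particular the next input is admissible, and the bound holds after every call by induction. The output is therefore an $\eps$-Eulerian sparsifier with at most
\begin{equation}\label{eq:size}
m^*=O(n\eps^{-2}\ell^2+n\log W)
\end{equation}
edges.

The calls make $O(|E|)$ iterations in total. The only nontrivial task in an iteration is to find a nonzero circulation on $F$ at which the quadratic form
\[
y\mapsto\Tr\bigl((Z^{-1}A(y))^2\bigr)-\frac n{2m}\|y\|_s^2
\]
is nonpositive. To do this, write the form in a basis of the circulations on $F$ and diagonalize it by symmetric Gaussian elimination. So the algorithm uses polynomially many arithmetic operations. Remark~\ref{rem:bits} bounds the length of the numbers.
\end{proof}

\begin{remark}[Bit complexity]\label{rem:bits}
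The algorithm uses $A$ and $Z$ only through traces. These are unchanged if $A(x)$ is replaced by $\theta^{-1}\hlift(\vec L(x))\diag(L^+,L^+)$, so no matrix square roots are needed. Round $\theta$ up to a short rational within a factor of $2$, and normalize $y$ only so that $\frac12\le\|y\|_s\le1$.

After each move, round every entry of $z$ up or down to the grid $\frac1K\mathbb Z$ so that $z$ remains a circulation. This can be done in polynomial time by the integrality of flows. Since $w$ lies on the same grid, the constraints $|z_e|\le w_e$ are preserved and entries outside $F$ do not change. After a move we have $\|Z^{-1}\|\le8n$, and $\|L^+\|=O(n^2)$ because the input weights are at least $1$. So for a large enough $K=(n|E|)^{O(1)}$, the rounding keeps $Z\succ0$ and lowers $\Phi$ by at most $n/(16m)$.

Inequality \eqref{eq:count} then becomes $\frac23T+\frac n{16m}N\le\frac12T+\frac{17}{16}n$, which changes only the constants. The state $(w,z,t)$ now has $O(\log(nW))$ bits per entry, and each iteration is polynomial-time linear algebra over the rationals.
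\end{remark}

\section{Saving a logarithm via Gaussian smoothing}

The value of $\ell$ entered only through Lemma~\ref{lem:ball}, whose proof did not use that the embedding is Euclidean. We now use this. The resulting $\sqrt{\log n}$ scale is familiar from random partitions of Euclidean point sets~\cite{CCGGP98}, and the thresholding step is in the style of Kleinberg and Tardos~\cite{KT02}.

\begin{lemma}\label{lem:gauss}
Lemma~\ref{lem:ball} also holds with $\ell=\bigl\lceil\sqrt{8\ln(4n)}\bigr\rceil$.
\end{lemma}

\begin{proof}
Rescale so that $\delta=1$, and let $\xi$ be a standard Gaussian vector. Let $\pi_u(c)$ be the probability that $c$ is the vertex for which $g_c$ is nearest to $g_u+\xi$, with ties broken by a fixed order. On this event $g_c$ is at least as near as $g_u$, that is, $\langle\xi,g_c-g_u\rangle\ge\frac12\|g_c-g_u\|^2$. The Gaussian tail bound gives
\begin{equation}\label{eq:tail}
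\pi_u(c)\le\exp\bigl(-\|g_c-g_u\|^2/8\bigr).
\end{equation}
For $(u,v)\in D$, the total variation distance between $g_u+\xi$ and $g_v+\xi$ is at most $1/\sqrt{2\pi}<0.4$. Hence $\sum_c\min\{\pi_u(c),\pi_v(c)\}\ge0.6$.

Let $S_{c,\tau}=\{u:\pi_u(c)>\tau\}$, and let $D_{c,\tau}$ be the set of edges of $D$ that it spans. Then
\[
\sum_c\int_{1/(4n)}^1|S_{c,\tau}|\,d\tau\le n,
\qquad
\sum_c\int_{1/(4n)}^1|D_{c,\tau}|\,d\tau\ge\Bigl(0.6-\frac14\Bigr)|D|>2n.
\]
So $|D_{c,\tau}|>2|S_{c,\tau}|$ for some $c$ and some $\tau\ge1/(4n)$. This set $S_{c,\tau}$ is nonempty, and by \eqref{eq:tail} each of its vertices $u$ satisfies $\|g_u-g_c\|^2\le8\ln(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Run the algorithm with this value of $\ell$. Lemmas~\ref{lem:circ}, \ref{lem:dir} and~\ref{lem:once} hold with the same proofs, and \eqref{eq:size} becomes $O(n\eps^{-2}\log n+n\log W)$. The Gaussian vector occurs only in the analysis, so the algorithm is still deterministic.
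\end{proof}

\end{document}
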